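\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{Gibbs statistics from optimisation requires Zipf's law\\ in large Ising systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that maximises an objective function in a random environment may behave as if it were in thermal equilibrium. This is known to happen when the environment has independent energy levels with an exponential density, which is the signature of Optimal Learning Machines. We prove a converse for systems of $n$ binary spins, to leading order in $n$, with no assumption on the law of the environment. If optimisation reproduces the free energy of every smooth pairwise objective, then the effective energy levels of the environment have an exponential density and obey Zipf's law. For environments whose law is invariant under flips and permutations of the spins, we show that four properties are equivalent: acting as a heat bath for smooth pairwise objectives; acting as a heat bath for all smooth objectives, with interactions of any order; obeying Zipf's law together with the paramagnetic law $\tanh h$; and being an optimal lossy code for random binary data at every resolution. One consequence is that a stretched exponential environment of size proportional to $n$ is a heat bath only for the exponent $\gamma=1$. The main tool is an entropy inequality, which shows that a code that is optimal for the Hamming distance, once relabelled at random, is optimal for every smooth task at the same resolution.
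\end{abstract}

\section{Introduction}

Proteins, texts and neural representations are shaped by optimisation rather than by contact with a thermostat. Yet their statistics is routinely described by Gibbs distributions, most often with pairwise interactions \cite{Mora}. Ref.~\cite{MMR} offered an explanation. If the observed variables $s$ are optimised together with many unobserved ones, and if the unknown part of the objective is drawn independently for each configuration, then extreme value theory gives $s$ a Gibbs distribution.

The same systems often obey Zipf's law, which amounts to a linear relation of unit slope between entropy and energy \cite{Mora}. This has been attributed to hidden variables \cite{Schwab} and to the efficiency of representations \cite{Cubero}. In the latter view, an exponential density of states is the hallmark of {\em Optimal Learning Machines} (OLM).

Marsili \cite{Marsili} brought the two themes together. He considered independent energies with a stretched exponential law of exponent $\gamma$, as in a generalised Random Energy Model (REM) \cite{REM}, and found that the case $\gamma=1$ of OLM is special. Its behaviour does not depend on the size of the environment, and it is reproduced in sub-systems. He also conjectured that optimal representations are largely independent of the task. Ref.~\cite{Xie} argued, again for independent energies, that each layer of a deep network must see a critical environment. Real environments are strongly correlated, however, and these calculations do not tell whether the role of OLM survives outside the REM.

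Here we allow any environment and ask which ones produce Gibbs statistics. We work with $n$ binary spins, to leading order in $n$, and with objectives that are smooth in the Hamming distance. Theorem~\ref{main} shows that an environment that acts as a heat bath for pairwise objectives must obey Zipf's law. For environments that single out no spin and no configuration, it gives a full characterisation. The heat baths are exactly the environments that obey Zipf's law and respond correctly to a uniform field. They are also exactly the optimal lossy codes for random binary data, and they are automatically heat baths for smooth objectives of any order.

Some related facts are known. Independent Gumbel variables give the Gibbs distribution exactly. If this is required exactly, and for all objectives, the law of the environment is fixed up to a common shift (see \cite{Yellott} for the independent case and \cite{Logit} for a recent axiomatic approach). Our hypothesis concerns only pairwise objectives and tolerates errors $o(n)$, so it does not fix this law. In machine learning, random fields are used as cheap environments that give bounds on the free energy \cite{PY,Hazan,BS}, and random parity constraints are used to estimate it \cite{Ermon}. Exponential races are known to yield good codes \cite{Li}. These works analyse particular environments, whereas we are concerned with all of them.

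The next section fixes the meaning of Zipf's law and of optimality. Section~\ref{baths} states the main theorem and its consequences, and Section~\ref{limit} derives it from two properties of large sets of configurations. We close with some remarks. The two properties are proved in the appendices.

\section{Densities of states and optimal codes}
\label{dos}

Let $\Omega=\{\pm1\}^n$. We write $d(s,s')$ for the Hamming distance, $s\cdot s'$ for the scalar product and $ss'$ for the componentwise product. Entropies $H[\cdot]$ are in nats, and $\phi(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. Limits are taken along any sequence of sizes $n\to\infty$.

A {\em landscape} is a function $V:\Omega\to\mathbb{R}$, possibly random. Its ordered values are $V_{(1)}\ge V_{(2)}\ge\ldots$, and it defines the distribution
\begin{equation}
p(s)=\frac{e^{V(s)}}{\sum_{s'}e^{V(s')}} .
\end{equation}
The energy per spin at entropy $R$ per spin, measured from the ground state, is
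\begin{equation}
E_n(R)=\frac{V_{(1)}-V_{(r)}}{n},\qquad r=\lceil e^{nR}\rceil .
\end{equation}
We say that $V$ obeys {\em Zipf's law} if
\begin{equation}
\label{zipf}
E_n(R)\to R\quad\hbox{in probability, for every } R\in(0,\log2).
\end{equation}
This is an exponential density of states with unit slope, the point $\gamma=\Delta=1$ of Ref.~\cite{Marsili}. It implies
\begin{equation}
\label{pmax}
\E\big[-\log\max_s p(s)\big]=o(n).
\end{equation}
Indeed, $-\log\max p=\log\sum_re^{V_{(r)}-V_{(1)}}$ lies in $[0,n\log2]$. Cut the sum at the ranks $\lceil 2^{jn/J}\rceil$, with $J$ a fixed integer. By Eq.~(\ref{zipf}), each of the $J$ pieces is at most $2^{n/J+o(n)}$ with probability tending to one, and $J$ is arbitrary. In particular, the state of rank $r=\lceil e^{nR}\rceil$ has probability $r^{-1+o(1)}$.

The distribution $p$ can be read as a machine that pays a coding cost $-\log p(s)$ for using the state $s$. A task is a reward $u:\Omega\to\mathbb{R}$. An instance of the task is the reward $u(gs)$, where $g$ is a uniformly random {\em relabelling}, that is, a permutation of the spins followed by spin flips. Since $gs$ is uniform for each $s$, Jensen's inequality gives
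\begin{equation}
\label{kraft}
\E_g\max_s\,[\log p(s)+u(gs)]\le\log\E_g\sum_sp(s)e^{u(gs)}=F(u),\qquad
F(u)\equiv\log\Big(2^{-n}\sum_se^{u(s)}\Big).
\end{equation}
A machine is {\em optimal} for $u$ if it attains this bound up to $o(n)$.

The simplest task is $u_h(s)=h\sum_is_i$ with $h\ge0$. Then $u_h(gs)=h\,x\cdot s$ with $x$ uniform in $\Omega$, so the machine has to represent a random datum $x$ by a nearby state. Its redundancy is
\begin{equation}
\label{red}
D_p(h)=n\log\cosh h-\E_x\max_s\,[\log p(s)+h\,x\cdot s]\ \ge0 .
\end{equation}
The error rate and the resolution that correspond to $h$ on Shannon's rate--distortion curve are
\begin{equation}
\label{Rh}
\rho_h=\frac{1-\tanh h}{2},\qquad R_h=\log2-\phi(\rho_h)=h\tanh h-\log\cosh h .
\end{equation}
As $h$ runs over $(0,\infty)$, $R_h$ runs over $(0,\log2)$.

\section{Optimisation in a correlated environment}
\label{baths}

In Refs.~\cite{MMR,Marsili} a sub-system $s$ and its environment $t$ jointly maximise $u(s)+v_{t|s}$. The environment enters only through its effective levels $V(s)=\max_tv_{t|s}$, and the observed state is
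\begin{equation}
s^*={\rm arg}\max_s\,[u(s)+V(s)],
\end{equation}
with ties broken by any fixed rule. From now on an {\em environment} is an arbitrary random landscape $V$, whose law does not depend on $u$. It is {\em homogeneous} if its law is invariant under all relabellings. Any environment becomes homogeneous, with the same ordered values, when it is relabelled at random.

\subsection{Heat baths}

Let $\cS_K$ be the class of objectives with
\begin{equation}
\label{smooth}
|u(s)-u(s')|\le K\sqrt{n\,d(s,s')}\qquad\hbox{for all } s,s' .
\end{equation}
We call them {\em smooth}. They include every $u$ that changes by at most $K$ when a spin is flipped. Let $\cP_K\subset\cS_K$ consist of the smooth objectives that are {\em pairwise}, that is, polynomials of degree at most two. An Ising model with bounded fields, and with a coupling matrix of bounded operator norm, belongs to $\cP_K$ for some $K$ independent of $n$.

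The gain from optimisation is
\begin{equation}
G_V(u)=\max_s\,[u(s)+V(s)]-\max_sV(s).
\end{equation}
It lies between $\min u$ and $\max u$, so no moment assumption on $V$ is needed. We say that $V$ is a {\em heat bath for pairwise objectives} if
\begin{equation}
\label{bath}
\sup_{u\in\cP_K}\big|\E\,G_V(u)-F(u)\big|=o(n)\qquad\hbox{for every fixed } K .
\end{equation}
It is a {\em heat bath for smooth objectives} if the same holds with $\cS_K$ in place of $\cP_K$. The temperature has been set to one. For an inverse temperature $\beta_n$, one applies the definition to $\beta_nV$.

Eq.~(\ref{bath}) is the thermodynamic form of the statement that $s^*$ has the Gibbs distribution $\propto e^{u(s)}$. The derivative of $G_V(\lambda u)$ in $\lambda$ is almost everywhere the value of $u$ at the optimum, and that of $F(\lambda u)$ is the Gibbs average of $u$. So Eq.~(\ref{bath}) holds as soon as the mean energies agree up to $o(n)$, uniformly on each $\cP_K$.

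In the other direction, the optimum $s^*$ for $u$ satisfies, for any function $w$,
\begin{equation}
\label{resp}
w(s^*)\le G_V(u+w)-G_V(u).
\end{equation}
Let $u,f\in\cS_K$, and suppose that $|f-\langle f\rangle|>\delta n$ has Gibbs probability at most $e^{-cn}$. The function $w=(c/K)(|f-\langle f\rangle|-\delta n)_+$ is smooth and has $F(u+w)-F(u)\le\log2$. In a heat bath for smooth objectives, Eq.~(\ref{resp}) then gives $\E\,w(s^*)=o(n)$. Hence exponentially self-averaging smooth observables take their Gibbs values at $s^*$.

\begin{theorem}
\label{main}
Every heat bath for pairwise objectives obeys Zipf's law. If $V$ is homogeneous, the following are equivalent.
\begin{itemize}
\item[(a)] $V$ is a heat bath for pairwise objectives.
\item[(b)] $V$ is a heat bath for smooth objectives.
\item[(c)] $V$ obeys Zipf's law and, for every $h>0$, the optimum for $u_h$ has $\frac1n\E\sum_is_i^*\to\tanh h$.
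\item[(d)] $V$ is an optimal code at every resolution: $\E\,D_p(h)=o(n)$ for every $h\ge0$.
\end{itemize}
\end{theorem}

Condition (c) involves two curves only, the entropy and the magnetisation. Condition (b) covers all smooth objectives at once, including glassy ones at any fixed temperature.

\subsection{Stretched exponentials and sub-systems}

The first consequence concerns the ensemble of Ref.~\cite{Marsili}.

\begin{corollary}
\label{gamma}
Let $V(s)=\max_tv_{t|s}$, where $t\in\{\pm1\}^m$, $m/n\to\mu<\infty$, and the $v_{t|s}$ are independent with $P\{v_{t|s}\ge y\}=e^{-y^\gamma}$. There are constants $\beta_n>0$ for which $\beta_nV$ is a heat bath for pairwise objectives if and only if $\gamma=1$.
\end{corollary}

\begin{proof}
Let $\gamma=1$. We can write $v=-\log(1-e^{-e^{-\eta}})$ with $\eta$ a Gumbel variable, and then $\eta\le v\le\max(\eta,0)+1$. The maximum of $u(s)+\eta_{t|s}$ is a Gumbel variable shifted by $\log(2^m\sum_se^{u(s)})$, and this shift is at least $\max u$. Hence $\E\,G_V(u)=F(u)+O(1)$, uniformly in $u$.

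For general $\gamma$, the landscape $V^\gamma$ is the one just considered. It obeys Zipf's law by Theorem~\ref{main}, and its maximum is $cn+o(n)$ in probability, with $c=(1+\mu)\log2$. So for $\beta_nV$ we have, in probability,
\[
E_n(R)=\beta_nn^{1/\gamma-1}\big[c^{1/\gamma}-(c-R)^{1/\gamma}+o(1)\big].
\]
This can tend to $R$ for all $R$ only if $\gamma=1$.
\end{proof}

The extreme value argument of Refs.~\cite{MMR,Marsili} gives a Gibbs distribution for every $\gamma$ when $m\to\infty$ at fixed $n$. Corollary~\ref{gamma} shows that, for $\gamma\ne1$, this does not carry over to $m\propto n$. The reason is that the optimum over $2^n$ states lies in the far tail of $V(s)$, where the Gumbel approximation fails.

The second consequence is that the self-similarity noted in Ref.~\cite{Marsili} holds in every heat bath.

\begin{corollary}
\label{sub}
Let $V$ be a heat bath for pairwise objectives, and fix $c,K>0$. Let $A$ be a set of at least $cn$ spins and let $w\in\cP_K$ depend only on the other spins. Then the landscape $V_A$ obtained by maximising $V+w$ over the spins outside $A$ is a heat bath for pairwise objectives on $A$, and it obeys Zipf's law. If $V$ is homogeneous, $w\in\cS_K$ is allowed.
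\end{corollary}

\begin{proof}
If $u$ depends only on $A$, then $G_{V_A}(u)=G_V(u+w)-G_V(w)$ and $F(u+w)=F(u)+F(w)$. Now apply Eq.~(\ref{bath}) and Theorem~\ref{main}.
\end{proof}

\subsection{Three examples}

Neither half of condition (c) is enough on its own. Take first $V(s)=\sum_i\xi_is_i$, with independent fields such that $P\{\xi_i>-h\}=(1+\tanh h)/2$. This is the perturbation used in Refs.~\cite{PY,Hazan,BS}. Its mean magnetisation is exactly $\tanh h$. But $-\log\max p=\sum_i\log(1+e^{-2|\xi_i|})$ is extensive, so Zipf's law fails by Eq.~(\ref{pmax}).

Next take a single valley, in the spirit of the smooth landscape of Ref.~\cite{Marsili}. Draw $s_0$ uniformly and let $e^{-V(s)}$ be the volume of the Hamming ball of radius $d(s,s_0)$. Zipf's law holds. Moving to distance $\rho n$ from $s_0$ costs $n\phi(\bar\rho)-o(n)$, where $\bar\rho=\min(\rho,1/2)$, and it gains at most $2h\bar\rho n+o(n)$ from the field. Since $\phi(\bar\rho)\ge2\bar\rho\log2$, the magnetisation tends to zero for all $h<\log2$.

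The third example is a heat bath that is very far from having independent levels. Let $n=2^k$ and let $p$ be the mixture, with equal weights, of the uniform distributions on the $k+1$ Reed--Muller codes of length $n$. Then $V=\log p$, relabelled at random, satisfies (d), as we check in Section~\ref{all}. Thus one explicit landscape and $O(n\log n)$ random bits reproduce the free energy of every smooth objective.

\section{The thermodynamic limit}
\label{limit}

The implication (b)$\Rightarrow$(a) is trivial. We prove (a)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(b). The first assertion of Theorem~\ref{main} then follows as well. Indeed $\cP_K$ and $F$ are invariant under relabellings, so a random relabelling of $V$ preserves both Eq.~(\ref{bath}) and the ordered values.

Two standard facts will be used repeatedly. The first is Marton's inequality \cite{Marton}: if $Q$ is a product measure on $\{\pm1\}^b$ and $P$ is any distribution, there is a coupling of $Y\sim P$ and $Y'\sim Q$ with
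\begin{equation}
\label{marton}
\E\,d(Y,Y')\le\sqrt{b\,D_{KL}(P\|Q)/2}.
\end{equation}
It can be applied conditionally and then averaged, by concavity. The second is that
\begin{equation}
\label{cont}
\E\,d(Y,Y')\le\eta b,\quad\eta\le\tfrac12\qquad\Longrightarrow\qquad|H[Y]-H[Y']|\le H[YY']\le b\,\phi(\eta).
\end{equation}
The same bound holds for entropies conditioned on a common variable.

\subsection{Two properties of large sets}

The first property is that a random pairwise objective can suppress all but an exponentially small fraction of the states, and still leave almost untouched some point of any given set that is large enough. The shape of the set is irrelevant.

\begin{proposition}
\label{probe}
Let $R>0$ and $\delta\in(0,1)$. There are constants $\alpha\in(0,1)$ and $\lambda>0$ with the following property. Let $a_1,\ldots,a_M$, with $M=\lceil\alpha n\rceil$, be independent centred Gaussian vectors with covariance $n^{-1}{\rm Id}$, and let
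\begin{equation}
\label{hop}
u(s)=-\frac\lambda2\sum_{j=1}^M(a_j\cdot s)^2 .
\end{equation}
Then $\E\,e^{F(u)}\le e^{-nR}$, and $P\{\max_{s\in T}u(s)\ge-\delta n\}\to1$ uniformly over the sets $T\subset\Omega$ with $|T|\ge e^{n(R+\delta)}$.
\end{proposition}

Eq.~(\ref{hop}) is the Hopfield model with the sign reversed \cite{Nokura}. The proof, in Appendix~\ref{appA}, adds one pattern at a time, as is done for perceptrons in Refs.~\cite{Talagrand,NS}.

The second property compares an arbitrary set with independent noise of the same entropy. Let $N_\rho$ have independent spins, each equal to $-1$ with probability $\rho$. For sets $T,B\subset\Omega$, write $TB=\{ss':s\in T,\ s'\in B\}$.

\begin{theorem}
\label{sumset}
For every $\epsilon>0$ the following holds for all large $n$. Let $X$ be any random variable with values in $T\subset\Omega$, let $\rho\in[0,1/2]$, and let $B\subset\Omega$ have $|B|\ge e^{n\phi(\rho)}$. If $\pi$ is a uniformly random permutation of the spins and $N_\rho$ is independent of $X$, then
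\begin{equation}
\E_\pi\log|(\pi T)B|\ \ge\ H[XN_\rho]-\epsilon n .
\end{equation}
\end{theorem}

When $X$ has independent and identically distributed spins, this follows from the inequality of Wyner and Ziv \cite{WZ}. For general $X$, the closest result we know is that the binary symmetric channel is the least informative among symmetric {\em memoryless} channels of a given capacity \cite{Sasoglu}. Random permutations are also used in Ref.~\cite{SF}, where the bounds depend on the distances between codewords. In Theorem~\ref{sumset} both $X$ and $B$ are arbitrary. The proof is in Appendix~\ref{appB}.

\subsection{From the Gibbs distribution to Zipf's law}

Let $V$ be homogeneous and assume (a).

{\em The magnetisation.} Fix $h\ge0$ and let $w(s)=(\sum_is_i-n\tanh h)^2/(4n)$, which belongs to $\cP_2$. Under the Gibbs distribution of $u_h$ the spins are independent with mean $\tanh h$. The sub-Gaussian bound for their sum gives $F(u_h+w)-F(u_h)\le\frac12\log2$. By Eqs.~(\ref{bath}) and (\ref{resp}), $\E\,w(s^*)=o(n)$. Hence $\frac1n\sum_is_i^*\to\tanh h$ in mean square, which gives the second half of (c). Integrating over the field, $G_V(u_h)/n\to\log\cosh h$ in mean. Therefore
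\begin{equation}
\label{depth}
\frac{V_{(1)}-V(s^*)}n=\frac{u_h(s^*)-G_V(u_h)}n\to R_h\quad\hbox{in probability.}
\end{equation}

{\em There are enough states.} Fix $h>0$ and a small $\eta>0$. By homogeneity, the same limits hold for the objective $h\,x\cdot s$ with $x$ uniform. So, with probability tending to one over $V$, at least half of the points $x$ are within distance $(\rho_h+\eta)n$ of the set
\[
\{s:\ V(s)\ge V_{(1)}-(R_h+\eta)n\}.
\]
A ball of this radius has at most $e^{n\phi(\rho_h+\eta)}$ points, so the set has at least $2^{n-1}e^{-n\phi(\rho_h+\eta)}$ points. Given $R$, take $R_h$ slightly larger than $R$ and then $\eta$ small. By Eq.~(\ref{Rh}),
\begin{equation}
\label{upper}
P\{E_n(R)>R+\epsilon\}\to0\qquad\hbox{for all } R\in(0,\log2),\ \epsilon>0 .
\end{equation}

{\em There are not too many.} Fix $0<\delta<R<\log2$. Apply Proposition~\ref{probe} with $R-\delta$ in place of $R$, taking $u$ independent of $V$. The matrix with rows $a_j$ has operator norm at most $3$ on an event $\mathcal{A}$ whose probability tends to one. On $\mathcal{A}$ we have $u\in\cP_{18\lambda}$ and $-5\lambda n\le u\le0$. By Markov's inequality, $F(u)\le-(R-\delta)n+\log n$ with probability at least $1-1/n$, and $F(u)\le0$ always. So (a) gives
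\[
\E\big[G_V(u)\mathbf{1}_{\mathcal{A}}\big]\le-(R-\delta)n+o(n).
\]
Now let $T$ consist of the $\lceil e^{nR}\rceil$ highest states of $V$. Proposition~\ref{probe}, applied conditionally on $V$, gives $G_V(u)\ge-nE_n(R)-\delta n$ with probability tending to one. Also, $G_V(u)/n$ is bounded on $\mathcal{A}$, and $E_n(R)\le1$ with probability tending to one. Hence
\[
\liminf_n\E\min\{E_n(R),1\}\ge R-2\delta .
\]
Since $\delta$ is arbitrary, this and Eq.~(\ref{upper}) force $E_n(R)\to R$ in probability. This proves (c).

\subsection{From Zipf's law to optimal coding}

Assume (c). Integrating the mean magnetisation gives $\E\,G_V(u_h)=n\log\cosh h+o(n)$. By homogeneity,
\[
\E\,D_p(h)=n\log\cosh h-\E\,G_V(u_h)+\E\big[-\log\max_sp(s)\big].
\]
This is $o(n)$ by Eq.~(\ref{pmax}), which proves (d).

\subsection{From one task to all tasks}
\label{all}

The key step concerns a single machine at a single resolution.

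\begin{proposition}
\label{universal}
Fix $h,\delta>0$ and a sequence $\eta_n\to0$. Let $p$ satisfy $D_p(h)\le\eta_nn$, and put $T=\{s:\ p(s)\ge e^{-n(R_h+\delta)}\}$. Then for every $B\subset\Omega$ with $|B|\ge2^ne^{-nR_h}$,
\[
\E_g\,d(gT,B)=o(n),
\]
uniformly in $p$ and $B$. Here $d$ is the smallest distance between points of the two sets.
\end{proposition}

\begin{proof}
Let $S$ be the maximiser in Eq.~(\ref{red}), which is a function of the uniform datum $x$, and write $\rho=\rho_h$. Given $S$, the law of $SN_\rho$ is the product measure $y\mapsto e^{h\,y\cdot S}/(2\cosh h)^n$. The mean divergence of the conditional law of $x$ from this measure is
\[
-H[x|S]-h\,\E\,x\cdot S+n\log(2\cosh h)=H[S]-h\,\E\,x\cdot S+n\log\cosh h\le D_p(h),
\]
because $H[S]\le-\E\log p(S)$. By Eq.~(\ref{marton}) we can realise $N_\rho$, independent of $S$, in such a way that $\E\,d(x,SN_\rho)=o(n)$. It follows that
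\begin{equation}
\label{flat}
H[SN_\rho]\ge n\log2-o(n),\qquad\E\,|x\cdot S-n\tanh h|=o(n).
\end{equation}

The variable $\xi=\log p(S)+h\,x\cdot S-n\log\cosh h$ has $\E\,e^\xi\le1$ and $\E\,\xi=-D_p(h)$. Hence $\E|\xi|\le D_p(h)+2$. With Eq.~(\ref{flat}) this gives $\E|\log p(S)+nR_h|=o(n)$, so $P\{S\in T\}\to1$. Let $X$ equal $S$ when $S\in T$, and a fixed point of $T$ otherwise. By Eq.~(\ref{cont}) we still have $H[XN_\rho]\ge n\log2-o(n)$.

Since $|B|\ge e^{n\phi(\rho)}$, Theorem~\ref{sumset} shows that the set $C=(\pi T)B$ has $\E_\pi\log(2^n/|C|)=o(n)$. Write $gs=\tau\,\pi s$, with $\tau$ uniform in $\Omega$. Then $d(gT,B)=d(\tau,C)$. Eq.~(\ref{marton}), applied to the uniform distribution on $C$, gives $\E_\tau d(\tau,C)\le\sqrt{n\log(2^n/|C|)/2}$. Averaging over $\pi$ ends the proof.
\end{proof}

Assume now (d). By homogeneity, $\E\,G_V(u)=\E\,G_V(u\circ g)$. Eq.~(\ref{kraft}) then gives the upper bound
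\[
\E\,G_V(u)\le F(u)+\E\,D_p(0)=F(u)+o(n)
\]
for all $u$.

For the lower bound, fix $K$ and an integer $J\ge2$, and put $\delta=(\log2)/J$. Given $u\in\cS_K$ with ordered values $u_{(r)}$, choose the rank $r$ that maximises $re^{u_{(r)}}$. Summing the harmonic series,
\[
F(u)\le u_{(r)}+\log(r2^{-n})+\log(1+n).
\]
If $r\ge e^{\delta n}$, let $B$ consist of the $r$ highest states of $u$, and let $j$ be the smallest positive integer with $r\ge2^ne^{-j\delta n}$. Otherwise let $j=J-1$, and let $B$ be a subcube with $\lceil n/J\rceil$ free spins that contains the maximiser of $u$. In both cases $1\le j<J$, $|B|\ge2^ne^{-j\delta n}$ and
\[
\min_Bu\ge F(u)+(j-1)\delta n-Kn/\sqrt J-o(n).
\]

Take $h$ with $R_h=j\delta$. Only $J-1$ values of $h$ can occur. Since $D_p\ge0$, condition (d) provides $\eta_n\to0$ such that $D_p(h)\le\eta_nn$ for all of them, with probability tending to one. On the exceptional event we use $G_V(u\circ g)\ge F(u)-Kn$. Otherwise Proposition~\ref{universal} applies. On its set $T$ we have $V(s)-V_{(1)}\ge\log p(s)\ge-(j+1)\delta n$, so by smoothness
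\[
G_V(u\circ g)\ge-(j+1)\delta n+\min_Bu-K\sqrt{n\,d(gT,B)} .
\]
Taking averages, $\E\,G_V(u)\ge F(u)-(2\delta+K/\sqrt J)n-o(n)$, uniformly on $\cS_K$. Letting $J\to\infty$ gives (b) and completes the proof of Theorem~\ref{main}.

It remains to check (d) for the Reed--Muller example. The case $h=0$ is clear, because the smallest code has two words. Fix $h>0$ and $0<R<R_h$. The rates of the codes become dense as $k\to\infty$, so we can take $X$ uniform on a code with $H[X]=nR+o(n)$. Reeves and Pfister \cite{RP} proved that Reed--Muller codes whose rates converge to a value below capacity have vanishing bit error probability on the binary symmetric channel. The capacity at $\rho=\rho_h$ is $R_h$, so Fano's inequality gives $H[X|XN_\rho]=o(n)$. Therefore $H[XN_\rho]=n(\log2-R_h+R)+o(n)$. By Eq.~(\ref{marton}), a uniform $x$ can be coupled to $XN_\rho$ within mean distance $n\sqrt{(R_h-R)/2}+o(n)$. Using $s=X$ in Eq.~(\ref{red}) gives $D_p(h)\le hn\sqrt{2(R_h-R)}+o(n)$, and we let $R\uparrow R_h$.

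\section{Discussion}

In Ref.~\cite{Marsili}, OLM occupy a special line in the phase diagram of one solvable ensemble. Theorem~\ref{main} shows that their density of states is singled out among all environments. If optimisation is to account for Gibbs statistics across the class of Ising models, at a fixed temperature, then the environment must be critical at that very temperature. The two assumptions of thermal behaviour and of Zipf's law are therefore not independent. Notice that Zipf's law here is a property of the levels $V(s)$. The distribution of $s^*$ over environments depends on $u$ and need not be critical.

The proof shows where each half of Zipf's law comes from. To respond correctly to fields, the environment needs at least $e^{E}$ states within energy $E$ of its ground state. Pairwise couplings can find any exponential excess of states, wherever it is located, so there can be no more than that. A heat bath thus has just enough states to do its job, and this is what makes it an optimal code.

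This economy is also the source of universality. Random fields give the right magnetisation, but they use too many states and fail on other tasks. A machine with vanishing redundancy per spin, by Proposition~\ref{universal}, serves every smooth task at the same resolution. This is a precise form of the idea that optimal representations do not depend on the task. It holds for tasks that are relabelled at random with respect to the machine. It does not settle the conjecture of Ref.~\cite{Marsili} on trained networks, whose data are structured.

The results have three further limits. They concern the leading order in $n$, so they fix the exponent of Zipf's law at exponentially large ranks and not its prefactor. The hypothesis (\ref{bath}) is used for every $K$, that is, for couplings that do not grow with $n$ but may be strong. Finally, some smoothness is necessary in (b)\footnote{Take independent Gumbel levels and lower by $n^2$ those of one parity class, chosen by a fair coin. This is a homogeneous heat bath for smooth objectives. Yet for $u(s)=n\prod_is_i$ one has $\E\,G_V(u)=o(n)$ and $F(u)=n+O(1)$.}. It would be interesting to know how much of the spectrum is determined by weak couplings alone.

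\appendix

\section{Proof of Proposition \ref{probe}}
\label{appA}

We first bound the cost of one pattern. What matters is that the constant below does not depend on $\lambda$. Let $a$ be a centred Gaussian vector with covariance $n^{-1}{\rm Id}$. For a distribution $\nu$ on $\Omega$, put
\[
Q_\nu=\sum_s\nu(s)\,e^{-\lambda(a\cdot s)^2/2}.
\]
By Jensen's inequality, $0\le-\log Q_\nu\le\frac\lambda2\sum_s\nu(s)(a\cdot s)^2$. Each $a\cdot s$ is a standard Gaussian variable, so
\begin{equation}
\label{L2}
\E(\log Q_\nu)^2\le\lambda^2 .
\end{equation}

\begin{lemma}
\label{one}
Let $C=\log(4/\delta)+8/\delta^2+1$. For every $\lambda>0$ and all large $n$, every $\nu$ with entropy at least $\delta n/2$ satisfies
\[
\E\log Q_\nu\ge-\tfrac12\log(1+\lambda)-C .
\]
\end{lemma}

\begin{proof}
We split $\nu$ into weakly correlated pieces by the pinning argument of Refs.~\cite{Montanari,RT}. Draw sites $i,i_1,i_2,\ldots$ independently and uniformly. By the chain rule, the mutual informations $I(s_i;s_{i_{k+1}}|s_{i_1},\ldots,s_{i_k})$ sum over $k$ to at most $\log2$. Hence there is a set $A$ of at most $\sqrt n$ sites for which $I(s_i;s_j|s_A)$, averaged over $i$ and $j$, is at most $n^{-1/2}$. By Pinsker's inequality,
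\[
\E\,\frac1{n^2}\sum_{i,j}{\rm Cov}(s_i,s_j|s_A)^2\le2n^{-1/2}.
\]
Call a conditional distribution $\nu(\cdot|s_A)$ {\em good} if its entropy is at least $\delta n/4$ and its mean squared covariance is at most $n^{-1/4}$. The conditional entropies are at most $n\log2$, and their mean is at least $\delta n/2-\sqrt n$. So the good pieces have total weight at least $\delta/4$ for large $n$. We discard the other pieces and use the concavity of the logarithm. It is then enough to show that every sequence of good distributions $\nu'$ satisfies
\begin{equation}
\label{goodbound}
\liminf_n\E\log Q_{\nu'}\ge-\tfrac12\log(1+\lambda)-8/\delta^2 .
\end{equation}

Let $m_i$ be the magnetisations under $\nu'$. Passing to a subsequence, assume that $\frac1n\sum_im_i^2\to q$. The entropy of $\nu'$ is at most $\sum_i\phi(\frac{1+m_i}2)\le\sum_i\sqrt{1-m_i^2}$, so $1-q\ge\delta^2/16$. The overlap $s\cdot s'/n$ of two independent samples has mean $\frac1n\sum_im_i^2$ and variance at most $n^{-1/4}+2n^{-1/8}$. It therefore tends to $q$ in probability.

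The moment $\E\,Q_{\nu'}^k$ is the average of a bounded continuous function of the overlaps of $k$ independent samples. So all moments converge, and $Q_{\nu'}\in(0,1]$ converges in law to
\[
\E_{z'}\,e^{-\lambda(\sqrt q\,z+\sqrt{1-q}\,z')^2/2}
=\frac1{\sqrt{1+\lambda(1-q)}}\exp\Big\{-\frac{\lambda qz^2}{2[1+\lambda(1-q)]}\Big\},
\]
where $z,z'$ are independent standard Gaussian variables. By Eq.~(\ref{L2}), the mean logarithms converge too. Their limit is at least $-\frac12\log(1+\lambda)-\frac1{2(1-q)}$, which gives Eq.~(\ref{goodbound}).
\end{proof}

Now choose
\[
\alpha=\frac{\delta}{4(C+1)},\qquad\frac\alpha2\log(1+\lambda)=R .
\]
For each $s$ we have $\E\,e^{u(s)}=(1+\lambda)^{-M/2}\le e^{-nR}$, which is the first claim.

Let $Z_j=\sum_{s\in T}\exp\{-\frac\lambda2\sum_{i\le j}(a_i\cdot s)^2\}$, and let $\nu_j$ be the corresponding distribution on $T$. Each term of the sum is at most one, so $\nu_j$ has entropy at least $\log Z_j$. Given $a_1,\ldots,a_j$, the ratio $Z_{j+1}/Z_j$ has the law of $Q_{\nu_j}$. By Eq.~(\ref{L2}) and Doob's inequality, the martingale part of $\log Z_j$ stays within $\pm n^{2/3}$ for all $j\le M$, with probability $1-O(n^{-1/3})$. On this event, induction on $j$ gives
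\begin{equation}
\label{Zj}
\log Z_j\ge\log|T|-j\big[\tfrac12\log(1+\lambda)+C\big]-n^{2/3}.
\end{equation}
Indeed the right hand side is at least $\frac34\delta n-o(n)$ for all $j\le M$, so Lemma~\ref{one} applies at each step.

On the other hand, the states with $u(s)<-\delta n$ contribute to $Z_M$ an amount whose mean is at most
\[
e^{-\delta n/2}\sum_{s\in T}\E\,e^{u(s)/2}=|T|\,e^{-\delta n/2}(1+\lambda/2)^{-M/2}\le|T|\,(1+\lambda)^{-M/2}e^{M-\delta n/2}.
\]
This is smaller than the lower bound on $Z_M$ in Eq.~(\ref{Zj}) by a factor $e^{-\delta n/4+o(n)}$. By Markov's inequality, with probability tending to one these states do not account for all of $Z_M$. So some $s\in T$ has $u(s)\ge-\delta n$. All estimates are uniform in $T$. \qed

\section{Proof of Theorem \ref{sumset}}
\label{appB}

For $p\in[0,1]$ define $\psi_p$ on $[0,\log2]$ by
\[
\psi_p(\phi(\rho))=\phi\big(p(1-\rho)+(1-p)\rho\big).
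\]
It gives the entropy of the product of two independent spins as a function of the entropy of one of them. By the lemma of Wyner and Ziv \cite{WZ}, $\psi_p$ is convex. It is non-decreasing, and $\psi_p(y)-y$ is non-increasing by the data processing inequality. So $\psi_p$ is $1$-Lipschitz.

Fix an integer $k\ge4$. Divide the sites into $L=k^2$ blocks $I_1,\ldots,I_L$ of size $b=\lfloor n/(k^2+k)\rfloor$ and a reservoir $I_0$ of size $M=n-Lb$. For large $n$,
\[
kb\le M\le n/k .
\]
The plan is to replace a random point of $B$ by independent noise, one block at a time. Revealing part of the reservoir makes the spins of $\pi X$ within a block nearly independent.

\subsection{A regular subset}

The projection of $B$ on $I_1\cup\ldots\cup I_L$ has at least $2^{-M}|B|$ points. View them as the leaves of a tree of depth $L$, in which each level specifies one block. We prune the tree for $\ell=L,\ldots,1$ in turn. Classify the vertices at depth $\ell-1$ by the integer $j\in\{0,\ldots,b\}$ such that their number of children lies in $[2^j,2^{j+1})$. Keep the class that carries most leaves, and keep exactly $2^j$ children of each of its vertices. All these children carry equally many leaves, so the step retains at least a fraction $1/(2b+2)$ of the leaves.

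Let $Z$ be uniform on the remaining leaves. Given the earlier blocks, $Z_{I_\ell}$ is uniform on a set whose size depends only on $\ell$. Write this size as $e^{b\phi(\rho_\ell)}$ with $\rho_\ell\le1/2$, and put $\rho_0=1/2$. Let $\tilde Z\in\Omega$ have independent spins, equal to $-1$ with probability $\rho_\ell$ on $I_\ell$. Then
\begin{equation}
\label{HZ}
H[\tilde Z]=M\log2+H[Z]\ge n\phi(\rho)-L\log(2b+2).
\end{equation}

\subsection{Replacing one block}

Let $t$ be uniform on $\{0,\ldots,M-1\}$, and take $X,Z,\tilde Z,\pi,t$ independent. Put $W=\pi X$, that is $W_i=X_{\pi(i)}$. Let $\cC$ consist of $\pi$, $t$ and the values of $W$ on the first $t$ sites of $I_0$. Let $Y^\ell$ equal $WZ$ on $I_1,\ldots,I_\ell$ and $W\tilde Z$ on $I_{\ell+1},\ldots,I_L$, and put $\Phi_\ell=H[Y^\ell|\cC]$. The vector $Y^L$ lies in a projection of $(\pi T)B$, and the reservoir has $M$ spins. Hence
\begin{equation}
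\label{ends}
\Phi_L\le\E_\pi\log|(\pi T)B|,\qquad\Phi_0\ge H[W\tilde Z|\pi]-2M\log2 .
\end{equation}
We claim that, for $1\le\ell\le L$,
\begin{equation}
\label{step}
\Phi_\ell-\Phi_{\ell-1}\ge-b\,\phi(k^{-1/2}).
\end{equation}

Write $I=I_\ell$. Let $O$ be the common part of $Y^\ell$ and $Y^{\ell-1}$ outside $I$, let $\cG=(\cC,O)$, and let $p_i=P\{W_i=-1|\cG\}$. By the chain rule and subadditivity,
\begin{equation}
\label{diff}
\Phi_\ell-\Phi_{\ell-1}=H[W_IZ_I|\cG]-H[W_I\tilde Z_I|\cG]\ge H[W_IZ_I|\cG]-\sum_{i\in I}\E\,\psi_{p_i}(\phi(\rho_\ell)).
\end{equation}

{\em Near independence.} For distinct sites $i_1,i_2,\ldots$ in $I_0\cup I$ and $0\le j<M+b$, define
\[
c_j=H[W_{i_{j+1}}|W_{i_1},\ldots,W_{i_j},O,\pi],\qquad
c_j'=H[W_{i_{j+1}}|W_{i_1},\ldots,W_{i_j},O,\pi,Z_I].
\]
These numbers do not depend on the choice of the sites. The reason is that composing $\pi$ with a permutation of $I_0\cup I$ preserves its law and affects neither $O$ nor $Z$. Both sequences are non-increasing and lie in $[0,\log2]$. Moreover
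\[
\sum_{j<M}(c_j-c_j')\le H[Z_I]\le b\log2,\qquad\sum_{j<M}(c_j'-c_{j+b}')\le b\log2 .
\]
The first sum is the conditional mutual information between $W_{I_0}$ and $Z_I$, and the second telescopes. Averaging over $t$ gives
\[
\kappa\equiv\sum_{i\in I}H[W_i|\cG]-H[W_I|\cG,Z_I]\le\frac bM\sum_{j<M}(c_j-c_{j+b}')\le\frac{2b}k .
\]

Now $\kappa$ is the mean divergence of the law of $W_I$ given $(\cG,Z_I)$ from the product measure with parameters $p_i$. By Eq.~(\ref{marton}) there is a vector $W'$ that has this product law given $(\cG,Z_I)$, with $\E\,d(W_I,W')\le b/\sqrt k$. By Eq.~(\ref{cont}),
\begin{equation}
\label{swap}
H[W_IZ_I|\cG]\ge H[W'Z_I|\cG]-b\,\phi(k^{-1/2}).
\end{equation}

{\em Convexity.} Fix a value of $\cG$. Under this conditioning, $W'$ has independent spins and is independent of $Z_I$. Let $y_i$ be the entropy of $Z_i$ given the preceding spins of $Z_I$, under the same conditioning. We apply the chain rule to $W'Z_I$ and condition each term further on the preceding spins of $W'$ and of $Z_I$. Convexity of $\psi_{p_i}$ shows that the term at site $i$ is at least $\psi_{p_i}(y_i)$. Therefore
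\[
H[W'Z_I|\cG]\ge\E\sum_{i\in I}\psi_{p_i}(y_i).
\]

The mean $\bar y=\frac1b\sum_iy_i$ is at least $\phi(\rho_\ell)$, for {\em every} value of $\cG$. Indeed $\cG$ is a function of the earlier blocks of $Z$ and of variables independent of $Z$. Given $\cG$ and those blocks, $Z_I$ is still uniform on $e^{b\phi(\rho_\ell)}$ points.

Finally we use the random order within the block. Let $\cG_0$ be $\cG$ with the restriction of $\pi$ to $I$ omitted. Given $\cG_0$, this restriction is a uniform bijection onto the known set $\pi(I)$, independent of $X$ and $Z$. It permutes the numbers $p_i$ uniformly and leaves the $y_i$ unchanged. So
\[
\E\sum_{i\in I}\psi_{p_i}(y_i)=\E\sum_{j\in I}\frac1b\sum_{i\in I}\psi_{p_j}(y_i)\ge\E\sum_{j\in I}\psi_{p_j}(\bar y)\ge\E\sum_{j\in I}\psi_{p_j}(\phi(\rho_\ell)).
\]
Together with Eqs.~(\ref{diff}) and (\ref{swap}), this proves Eq.~(\ref{step}).

\subsection{Equalising the noise}

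Give each coordinate $j$ of $X$ the label $\ell(j)$ of the block that contains $\pi^{-1}(j)$. Then $H[W\tilde Z|\pi]$ is the mean entropy of $X$ after independent flips with probabilities $\rho_{\ell(j)}$. The labels form a uniformly random arrangement with prescribed counts $|I_\ell|$. They can be coupled to independent labels with probabilities $|I_\ell|/n$, so that on average at most $\sum_\ell\sqrt{|I_\ell|}=o(n)$ of them differ. Changing one label changes the entropy by at most $\log2$. We may therefore take the labels independent, at a cost $o(n)$.

Now replace the flip probabilities by $\rho$, one coordinate at a time. Condition on the other outputs and labels, and let $p$ be the conditional probability that $X_j=-1$. The label $\ell(j)$ is independent of $p$. By convexity, Eq.~(\ref{HZ}) and the Lipschitz bound, the conditional entropy of the $j$-th output before the replacement is
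\[
\sum_{\ell=0}^L\frac{|I_\ell|}n\,\psi_p(\phi(\rho_\ell))\ge\psi_p\big(H[\tilde Z]/n\big)\ge\psi_p(\phi(\rho))-\frac{L\log(2b+2)}n .
\]
After the replacement it is $\psi_p(\phi(\rho))$. Summing over the $n$ replacements gives $H[W\tilde Z|\pi]\ge H[XN_\rho]-o(n)$. With Eqs.~(\ref{ends}) and (\ref{step}),
\[
\E_\pi\log|(\pi T)B|\ge H[XN_\rho]-n\big[\phi(k^{-1/2})+2/k\big]-o(n),
\]
where the last term depends only on $k$ and $n$. Taking $k$ large proves the theorem. \qed

\end{document}
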